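\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The Energy Region for Lossless Transmission of Correlated Finite-Alphabet Sources over the Wideband Gaussian Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kang and Ulukus proposed to bound distributed coding problems in two steps: derive a converse constrained by an $n$-letter Markov chain, and then replace the chain by conditions on singular values. We show that both steps can be made exact for the Gaussian multiple access channel with unlimited bandwidth. This determines the energies needed to send any memoryless pair of finite-alphabet sources losslessly over that channel. We first prove an outer bound in terms of estimation errors, and then show that it is achievable. Next, we express the energy region as the limit of convex regions indexed by a degree $D$, each described by finitely many parameters and by single-letter quantities. The $D$-th region is correct to within a factor $1+\lambda^{D+1}$, where $\lambda$ is the maximal correlation of the sources. For doubly symmetric binary sources we expand the minimum total energy at weak and at strong correlation.
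\end{abstract}

\section{The Energy Problem for Correlated Sources}
Two transmitters that observe correlated sources can send correlated signals, and on a Gaussian channel such signals add coherently. How much can be gained in this way has been open since Cover, El Gamal and Salehi \cite{CES} gave a single-letter sufficient condition for sending correlated sources over a multiple access channel, and Dueck \cite{Dueck} showed that it is not necessary. The obstacle is the Markov chain
\begin{equation}
X_1\longrightarrow U^n\longrightarrow V^n\longrightarrow X_2 \label{chain}
\end{equation}
with $n$ unbounded. Kang and Ulukus met the same chain in the multi-terminal rate-distortion problem \cite{KU06}. They stated an outer bound over the pairs satisfying (\ref{chain}), and relaxed it using the singular values of the source distribution. In \cite{KU11} they applied this method to both problems. Their bounds are not tight in general. In this paper we carry out both steps without loss for the following problem.

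Let $S_i=(U_i,V_i)$ be independent copies of a pair $S=(U,V)$ on a finite alphabet $\mathcal U\times\mathcal V$, with positive marginals. A code of length $n$ consists of two maps $f_1:\mathcal U^n\to\mathbb R^m$ and $f_2:\mathcal V^n\to\mathbb R^m$. The receiver observes
\begin{equation}
Y=f_1(U^n)+f_2(V^n)+Z
\end{equation}
where $Z$ is an independent standard Gaussian vector. The number $m$ of channel uses is unrestricted. The energies of the code are $\frac1n\E\|f_1(U^n)\|^2$ and $\frac1n\E\|f_2(V^n)\|^2$. We call $\mathbf E=(E_1,E_2)\ge0$ attainable if, for every $\delta>0$, some code with energies at most $E_1+\delta$ and $E_2+\delta$ allows $S^n$ to be recovered with block error probability at most $\delta$. The attainable pairs form the closed set $\mathcal E$, which we wish to find.

All logarithms are natural. As in \cite{KU06}, we put $\tilde P_{UV}=P_U^{-1/2}P_{UV}P_V^{-1/2}$, where $P_U$ and $P_V$ are the diagonal matrices of the marginals. Its second singular value $\lambda=\lambda_2(\tilde P_{UV})$ is the maximal correlation. It is less than $1$ exactly when the sources have no common part \cite{Wit}.

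Orthogonal signals convey a message reliably at any energy above $2$ per nat \cite{Verdu}. Together with Slepian--Wolf coding, this gives the separation inner bound.
\begin{Theo}[\cite{SW,Verdu}]\label{sep}
$\mathbf E\in\mathcal E$ if $E_1\ge2H(U|V)$, $E_2\ge2H(V|U)$ and $E_1+E_2\ge2H(S)$.
\end{Theo}
Under (\ref{chain}), the correlation coefficient of the channel inputs is at most $\lambda$. For our problem, the converse based on this fact takes the following form.
\begin{Theo}[cf.\ \cite{Wit,KU11,LT}]\label{old}
If $\mathbf E\in\mathcal E$, then for some $\rho\in[0,\lambda]$,
\begin{equation}
(1-\rho^2)E_1\ge2H(U|V),\qquad (1-\rho^2)E_2\ge2H(V|U),\qquad E_1+E_2+2\rho\sqrt{E_1E_2}\ge2H(S)
\end{equation}
\end{Theo}

Neither bound accounts for the conflict between coherence and reliability. A signal that depends on few source letters stays correlated with the other transmitter's signal, but it is a poor channel code. Section \ref{sec:out} gives an outer bound that measures this conflict, and Section \ref{sec:in} proves that the bound is achievable. Section \ref{sec:single} puts it in spectral form, which is our main result, Theorem \ref{main}. Section \ref{sec:ex} treats doubly symmetric binary sources. When these are weakly correlated, Theorem \ref{sep}, Theorem \ref{old} and the single-letter scheme of \cite{CES} all turn out to be loose.

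Several earlier works are close to ours. Inner codes of fixed length were used to preserve correlation in \cite{Pad,SP}, and sparse generator matrices were used for that purpose in \cite{GF}. Converses with auxiliary side information appear in \cite{LW}. For Gaussian sources and lossy reconstruction, \cite{Jain} gives bounds on the minimum energy. We know of no earlier determination of $\mathcal E$ for general finite sources.

The variational expression that we obtain has the form of the replica-symmetric formula for low-rank matrix and tensor estimation \cite{LM,CMX}. Chen, Mourrat and Xia \cite{CMX} proved that formula for general finite-rank tensors, and their proof also rests on the concavity recalled in Lemma \ref{tangent}. Our contribution is to show that the formula bounds every code, and hence solves the coding problem. For achievability we give a short direct argument that needs no concentration of overlaps.

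\section{A New Outer Bound}\label{sec:out}
We write $\mmse(X|W)=\E\|X-\E[X|W]\|^2$. All noise vectors below are standard Gaussian and independent of everything else.

We need two known identities \cite{GSV,PP}. Let $A$ take finitely many values, and let $x_1,x_2$ be vector-valued functions of $A$. For $t_1,t_2\ge0$, let $Y_t=(\sqrt{t_1}x_1+Z_1,\sqrt{t_2}x_2+Z_2)$, and let $C_{ij}$ be the conditional cross-covariance matrix of $x_i$ and $x_j$ given $Y_t$. Then $\varphi(t_1,t_2)=2H(A|Y_t)$ satisfies
\begin{equation}
\partial_i\varphi=-\mmse(x_i|Y_t),\qquad \partial_i\partial_j\varphi=\E\|C_{ij}\|_F^2 \label{immse}
\end{equation}
with one-sided derivatives on the boundary. Since $\|C_{11}\|_F\le\max\|x_1\|^2$, Taylor's formula gives
\begin{equation}
2I(A;\sqrt t\,x+Z)\ge t\,\E\|x-\E x\|^2-\tfrac12t^2\max\|x\|^4 \label{taylor}
\end{equation}
The next lemma is the concavity of mutual information in the Gram matrix of the signals \cite{PP}, written as a tangent inequality.

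\begin{Lem}\label{tangent}
Let $x,x'$ be vector-valued functions of $A$, of any dimensions, and let $Y=x+Z$ and $Y'=x'+Z'$. Then
\begin{equation}
2H(A|Y')+\mmse(x'|Y')\le2H(A|Y)+\mmse(x|Y') \label{L1}
\end{equation}
The same holds conditionally on any side information independent of $Z$ and $Z'$.
\end{Lem}
\begin{proof}
Take $x_1=x$ and $x_2=x'$. Factor the conditional covariance of $(x_1,x_2)$ as $C_{ij}=B_iB_j^T$. By (\ref{immse}), the second derivative of $t\mapsto\varphi(t,1-t)$ is $\E\|B_1^TB_1-B_2^TB_2\|_F^2\ge0$. So the value of this function at $1$ is at least its value at $0$ plus its derivative at $0$, which is (\ref{L1}). For the last statement, apply this to each conditional law of $A$.
\end{proof}

Let $\Delta^*(\mathbf E)$ be the infimum of $\frac1nH(S^n|Y)$ over codes of all lengths with energies at most $E_1$ and $E_2$.
\begin{Lem}\label{oper}
The pair $\big(E_1+2\Delta^*(\mathbf E),E_2+2\Delta^*(\mathbf E)\big)$ is attainable. Moreover, $\mathbf E\in\mathcal E$ if and only if $\Delta^*(\mathbf E)=0$.
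\end{Lem}
\begin{proof}
Let $\Delta>\Delta^*(\mathbf E)$. Choose a code and a finite quantization $[Y]$ of its output with $H(S^n|[Y])<n\Delta$, and use the code on many blocks. By the Slepian--Wolf theorem with decoder side information, the sources can be recovered if each encoder also sends a bin index of $n\Delta$ nats per block. On separate channel uses this costs each encoder any energy above $2\Delta$ per letter. This proves the first statement and the ``if'' part.

If $\mathbf E\in\mathcal E$, Fano's inequality gives $\Delta^*(E_1+\delta,E_2+\delta)=0$ for every $\delta>0$. In a code with these energies, multiply $f_j$ by $\sqrt{E_j/(E_j+\delta)}$. The sum of the signals moves by at most $2\sqrt{n\delta}$ in $L^2$. Since $\sqrt{\mmse}$ is a seminorm dominated by the $L^2$ norm, (\ref{L1}) shows that $\frac1nH(S^n|Y)$ grows by $O(\sqrt\delta)$. Hence $\Delta^*(\mathbf E)=0$.
\end{proof}

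A \emph{test channel} is an uncoded use of the multiple access channel on one source letter,
\begin{equation}
G=g(S)+Z,\qquad g(u,v)=g_1(u)+g_2(v)
\end{equation}
where $g_1,g_2$ are vector-valued and their energies are unconstrained. The values of $g$ lie in an affine space of dimension at most $|\mathcal U|+|\mathcal V|-2$, so that dimension suffices. We write $G^n$ for the outputs of $n$ independent uses on $S_1,\dots,S_n$. Define
\begin{align}
\Phi(g)&=2H(S|G)+\mmse(g|G)\\
\Phi(g|V)&=2H(U|G,V)+\mmse(g|G,V)
\end{align}
and define $\Phi(g|U)$ symmetrically.

Let $\mathcal P(\mathbf E)$ be the set of pairs of random vectors $(X_1,X_2)$, of equal dimension, with the following two properties:
\begin{enumerate}
\item For some $n$, $X_1$ is a function of $U^n$ and $X_2$ is a function of $V^n$. In particular, (\ref{chain}) holds.
\item $\E\|X_1\|^2\le E_1$ and $\E\|X_2\|^2\le E_2$. There is no normalization by $n$ here.
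\end{enumerate}
For such a pair, put
\begin{equation}
\Delta(X_1,X_2)=\tfrac12\sup_g\big[\Phi(g)-\mmse(X_1+X_2|G^n)\big] \label{defD}
\end{equation}

\begin{Theo}\label{outer}
$\Delta^*(\mathbf E)\ge\inf_{\mathcal P(\mathbf E)}\Delta(X_1,X_2)$. In particular, the infimum is at most zero for every $\mathbf E\in\mathcal E$.
\end{Theo}
\begin{proof}
Given a code with energies at most $\mathbf E$, let $X_1=f_1(U^n)/\sqrt n$ and $X_2=f_2(V^n)/\sqrt n$. This pair belongs to $\mathcal P(\mathbf E)$. For every test channel,
\begin{align}
n\Phi(g)&\overset{1)}{=}2H(S^n|G^n)+\mmse\big((g(S_i))_{i\le n}\,\big|\,G^n\big)\nonumber\\
&\overset{2)}{\le}2H(S^n|Y)+n\mmse(X_1+X_2|G^n)
\end{align}
where
\begin{enumerate}
\item holds because the pairs $(S_i,G_i)$ are independent and identically distributed;
\item is Lemma \ref{tangent} with $A=S^n$ and $Y'=G^n$.
\end{enumerate}
Thus $\Delta(X_1,X_2)\le\frac1nH(S^n|Y)$.
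\end{proof}

Giving $G^n$ to the receiver as side information would yield the same bound without the term $\mmse(g|G)$ in $\Phi$. This extra term is what allows us to prove a matching inner bound.

We record a limiting case. Let $\mathbf 1_V$ be the indicator vector of $V$, and append $t\mathbf 1_V$ to $g$. The new output is a degraded version of $(G,V)$, so the new value of $\Phi$ is at least $\Phi(g|V)$. As $t\to\infty$, the new outputs determine $V^n$ with vanishing error probability. Therefore (\ref{defD}) implies
\begin{equation}
\mmse(X_1+X_2|G^n,V^n)+2\Delta(X_1,X_2)\ge\Phi(g|V) \label{cond}
\end{equation}
and likewise with $U$ in place of $V$. Theorem \ref{old} uses only the choice $g=0$ in (\ref{defD}) and (\ref{cond}).

\section{Achievability of the Outer Bound}\label{sec:in}
\begin{Theo}\label{exact}
For every finite-alphabet source pair and every $\mathbf E$,
\begin{equation}
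\Delta^*(\mathbf E)=\inf_{\mathcal P(\mathbf E)}\Delta(X_1,X_2)
\end{equation}
\end{Theo}

Throughout this section we fix a pair in $\mathcal P(\mathbf E)$, defined on $k$ letters, and call it the \emph{base pair}. We write $x(S^k)$ for the sum of its two signals and $\Delta$ for its value (\ref{defD}). We must show that $\Delta^*(\mathbf E)\le\Delta$. The plan is to take a nearly optimal code and move a little of its energy into copies of the base pair. This cannot help much, and that fact will bound the equivocation of the code.

For any channel $S\to W$, define
\begin{equation}
\mu(W)=\mmse\big(x(S^k)\,\big|\,W^k\big)
\end{equation}
where the pairs $(S_l,W_l)$ are independent. The definition of $\Delta$ involves only Gaussian test channels. We first show that it controls all channels.

\begin{Lem}\label{worst}
For every channel $S\to W$,
\begin{equation}
\inf_g\big[2H(S|G)+\mmse(g(S)|W)\big]\le\mu(W)+2\Delta
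\end{equation}
\end{Lem}
\begin{proof}
Let the vector $b(S)$ list an orthonormal basis of the subspace of $L^2(P_{UV})$ formed by the scalar functions $g_1(u)+g_2(v)$. A function of $u^k$ is a linear combination of products of functions of the single letters, and the same is true for $v^k$. Hence $x(S^k)=B\,(b(S_1)\otimes\cdots\otimes b(S_k))$ for some matrix $B$. Put
\begin{equation}
Q_W=\E\big[\E[b|W]\,\E[b|W]^T\big],\qquad \nu(Q)=\tr B(I-Q^{\otimes k})B^T
\end{equation}
Then $0\preceq Q_W\preceq I$ and $\mu(W)=\nu(Q_W)$. The function $\nu$ is continuous, and it is nonincreasing on positive semidefinite matrices.

Fix $\gamma\in(0,1)$ and let $Q=(1-\gamma)Q_W$. For a matrix $h\succeq0$, take the test channel $g=h^{1/2}b$, and consider
\begin{equation}
2H(S|G)+\tr h(I-Q) \label{obj}
\end{equation}
This is continuous in $h$ and at least $\gamma\tr h$. So it has a minimizer, which we now fix. The entropy $H(S|G)$ depends on the signal only through its Gram matrix, so (\ref{immse}) gives the derivatives of (\ref{obj}) in two kinds of directions.
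\begin{enumerate}
\item Along $h+tzz^T$, the right derivative at $t=0$ is $z^T(Q_G-Q)z$. It is nonnegative for every $z$, so $Q\preceq Q_G$.
\item Along $th$, the derivative at $t=1$ vanishes. So $\tr h(I-Q)=\mmse(g|G)$, and the minimum of (\ref{obj}) equals $\Phi(g)$.
\end{enumerate}
Since $\mmse(g|W)=\tr h(I-Q_W)\le\tr h(I-Q)$, we obtain
\begin{equation}
2H(S|G)+\mmse(g|W)\le\Phi(g)\le\nu(Q_G)+2\Delta\le\nu(Q)+2\Delta
\end{equation}
Letting $\gamma\to0$ proves the lemma.
\end{proof}

\begin{Lem}\label{anycode}
Consider a code of length $n$ with total signal $X$ and output $Y$. Let $T\subseteq\{1,\dots,n\}$ be an independent random set, and let $\Omega=(T,S_T)$. Let $J$ be an independent uniform position, and regard $W=(J,Y,\Omega)$ as the output of a channel with input $S_J$. Then
\begin{equation}
2H(S^n|Y,\Omega)+\mmse(X|Y,\Omega)\le n\big(\mu(W)+2\Delta\big)
\end{equation}
\end{Lem}
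\begin{proof}
Apply Lemma \ref{tangent} given $\Omega$, this time with the actual output in the role of $Y'$ and with $G^n$ in the role of $Y$. The left side is at most
\begin{equation}
2H(S^n|G^n,\Omega)+\sum_{i=1}^n\mmse(g(S_i)|Y,\Omega)\le n\big[2H(S|G)+\mmse(g(S_J)|W)\big]
\end{equation}
Now take the infimum over $g$ and use Lemma \ref{worst}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
We reveal a small random fraction of the source to the receiver, a device familiar from \cite{Mon}. Let $\Omega_\theta$ disclose each letter $S_i$ independently with probability $1-e^{-\theta}$. Fix $\theta_0>0$, and let a bar denote the average over $\theta\in[0,\theta_0]$. To each code assign the number
\begin{equation}
F=\overline{\tfrac2nH(S^n|Y,\Omega_\theta)}
\end{equation}
Let $F^*$ be its infimum over codes of all lengths with energies at most $\mathbf E$. Fix $\delta\in(0,1)$ and choose such a code with $F\le F^*+\delta^2$. Let $n$ be its length and $X$ its total signal. Put
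\begin{equation}
Y'=\sqrt{1-\delta}\,X+Z',\qquad \alpha(\theta)=\tfrac1n\mmse(X|Y',\Omega_\theta)
\end{equation}
Then $0\le\alpha(\theta)\le c_0$, where $c_0=2(E_1+E_2)$. By Lemma \ref{tangent},
\begin{equation}
\tfrac2nH(S^n|Y',\Omega_\theta)\le\tfrac2nH(S^n|Y,\Omega_\theta)+\delta\alpha(\theta) \label{loss}
\end{equation}

\emph{A competing code.} Take $k$ blocks of $n$ letters. On each block use the chosen code, scaled by $\sqrt{1-\delta}$. There are $n^k$ tuples consisting of one position from each block. For each tuple, send the base pair evaluated at those $k$ letters, scaled by $\sqrt{\delta kn/n^k}$. All these transmissions occupy separate channel uses. The result is a code of length $kn$ with energies at most $\mathbf E$, so its value of $F$ is at least $F^*$.

To bound this value from above, let $\eta=\sqrt\delta$ and $\tau=k\sqrt\delta$. Consider a sparse variant, in which only $M$ independent uniform tuples are sent, each scaled by $\sqrt\eta$. Here $M$ is Poisson with mean $n\tau$, and the tuples are known to the receiver. Each tuple receives expected squared weight $\eta n\tau/n^k=\delta kn/n^k$, as in the competing code. Apply Lemma \ref{tangent} given the disclosed letters, with $x'$ the signal of the competing code and $x$ the sparse signal. After averaging over the tuples, the two $\mmse$ terms cancel. Hence the equivocation of the competing code is at most the mean equivocation of the sparse variant.

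\emph{The gain from the tuples.} For a single block, let $W_{\theta,j}$ be the channel of Lemma \ref{anycode} for the scaled code, when $T$ is the union of the set disclosed by $\Omega_\theta$ and $j$ independent uniform positions. Put
\begin{equation}
\beta(\theta)=\sum_{j\ge0}\Pr(M=j)\,\mu(W_{\theta,j})
\end{equation}
Suppose that $M=j+1$. By the chain rule, the tuples reduce the equivocation by a sum of $j+1$ conditional mutual informations. Each term can only decrease if we disclose the letters of the other $j$ tuples, because the outputs of those tuples are noisy functions of these letters. After this disclosure the $k$ blocks are independent, and the receiver sees each letter of the remaining tuple through a copy of $W_{\theta,j}$. By (\ref{taylor}), twice the term is at least $\eta\mu(W_{\theta,j})-c_1\eta^2$, where $c_1=\frac12\max\|x(s^k)\|^4$.

Now $(j+1)\Pr(M=j+1)=n\tau\Pr(M=j)$. So the tuples reduce twice the equivocation per letter by at least
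\begin{equation}
\frac{n\tau}{kn}\big(\eta\beta(\theta)-c_1\eta^2\big)=\delta\big(\beta(\theta)-c_1\eta\big)
\end{equation}
Together with (\ref{loss}), this gives $F^*\le F^*+\delta^2+\delta(\bar\alpha-\bar\beta+c_1\eta)$. That is,
\begin{equation}
\bar\beta\le\bar\alpha+\delta+c_1\eta \label{stat}
\end{equation}

\emph{The equivocation of the scaled code.} Apply Lemma \ref{anycode} to the scaled code and each $W_{\theta,j}$, and average with weights $\Pr(M=j)$. The $M$ uniform positions hit the letters independently, each with probability $1-e^{-\tau}$. So the disclosed set is distributed as in $\Omega_{\theta+\tau}$, and
\begin{equation}
\tfrac2nH(S^n|Y',\Omega_{\theta+\tau})+(1-\delta)\alpha(\theta+\tau)\le\beta(\theta)+2\Delta
\end{equation}
For $\theta\le\theta_0$, the first term is at least $2\Delta^*(\mathbf E)-2(\theta_0+\tau)H(S)$. The average of the second term over $\theta$ is at least $\bar\alpha-c_0(\delta+\tau/\theta_0)$. By (\ref{stat}),
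\begin{equation}
2\Delta^*(\mathbf E)\le2\Delta+2(\theta_0+\tau)H(S)+c_0(\delta+\tau/\theta_0)+\delta+c_1\eta
\end{equation}
The constants $k,c_0,c_1$ do not depend on the chosen code. Letting $\delta\to0$ and then $\theta_0\to0$ gives $\Delta^*(\mathbf E)\le\Delta$. The reverse inequality for the infimum is Theorem \ref{outer}.
\end{proof}

\section{A Characterization by Single-letter Quantities}\label{sec:single}
Theorem \ref{exact} still ranges over functions of arbitrarily many letters. However, these functions enter only through second moments, and the singular value decomposition describes those exactly.

Divide the left singular vectors of $\tilde P_{UV}$, other than the trivial one $\sqrt{p(u)}$, entrywise by $\sqrt{p(u)}$. Collect the resulting functions in a vector $\mathbf u(U)$ of dimension $|\mathcal U|-1$, and define $\mathbf v(V)$ from the right singular vectors in the same way. Both vectors have zero mean and identity covariance. The matrix $\Lambda=\E[\mathbf u\mathbf v^T]$ has $\lambda_2(\tilde P_{UV}),\lambda_3(\tilde P_{UV}),\dots$ on its diagonal and zeros elsewhere.

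For a channel $S\to W$, let $\hat{\mathbf u}=\E[\mathbf u|W]$ and $\hat{\mathbf v}=\E[\mathbf v|W]$. Put $Q_{11}=\E[\hat{\mathbf u}\hat{\mathbf u}^T]$, $Q_{12}=\E[\hat{\mathbf u}\hat{\mathbf v}^T]$ and $Q_{22}=\E[\hat{\mathbf v}\hat{\mathbf v}^T]$. For $d\ge1$, define
\begin{equation}
\Gamma_d(W)=\begin{pmatrix}I-Q_{11}^{\otimes d}&\Lambda^{\otimes d}-Q_{12}^{\otimes d}\\[2pt]
(\Lambda^{\otimes d}-Q_{12}^{\otimes d})^T&I-Q_{22}^{\otimes d}\end{pmatrix}
\end{equation}
If $K$ has the same block shape, we denote its diagonal blocks by $K^{(1)}$ and $K^{(2)}$.

Every pair in $\mathcal P(\mathbf E)$ has an orthogonal expansion
\begin{equation}
X_1=\sum_{T\subseteq\{1,\dots,n\}}A_T\bigotimes_{i\in T}\mathbf u(U_i),\qquad
X_2=\sum_{T\subseteq\{1,\dots,n\}}B_T\bigotimes_{i\in T}\mathbf v(V_i)
\end{equation}
with matrix coefficients. We call $|T|$ the \emph{degree} of a term, and put $K_d=\sum_{|T|=d}[A_T\ B_T]^T[A_T\ B_T]$.

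\begin{Lem}\label{spec}
The terms of degree $d$ contribute $\tr K_d^{(j)}$ to $\E\|X_j\|^2$. For every channel $S\to W$,
\begin{equation}
\mmse(X_1+X_2|W^n)=\sum_{d=1}^n\tr K_d\Gamma_d(W) \label{specform}
\end{equation}
Every finite list of positive semidefinite matrices $K_d$ of these shapes arises from some pair with zero means.
\end{Lem}
\begin{proof}
The first claim follows from orthonormality. Conditioning on $W^n$ replaces each factor $\mathbf u$ or $\mathbf v$ by $\hat{\mathbf u}$ or $\hat{\mathbf v}$. Terms with different sets $T$ are orthogonal both before and after this replacement, since some position then contributes a single factor of mean zero. For one set $T$ of size $d$, the estimation error of the stacked vector $(\bigotimes_T\mathbf u,\bigotimes_T\mathbf v)$ has covariance $\Gamma_d(W)$. This gives (\ref{specform}). For the last claim, factor $K_d=[A\ B]^T[A\ B]$ and use these coefficients on $T=\{1,\dots,d\}$.
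\end{proof}

For an integer $D\ge0$, let $\mathcal E_D$ consist of the pairs $\mathbf E$ for which there are matrices $K_1,\dots,K_D\succeq0$ and numbers $e_1,e_2\ge0$ with the following two properties:
\begin{enumerate}
\item The energies satisfy $E_j\ge e_j+\sum_{d=1}^D\tr K_d^{(j)}$ for $j=1,2$.
\item With $\xi(W)=\sum_{d=1}^D\tr K_d\Gamma_d(W)$, every test channel satisfies
\begin{align}
e_1+\xi(G,V)&\ge2H(U|G,V)+\mmse(g|G,V)\label{c1}\\
e_2+\xi(G,U)&\ge2H(V|G,U)+\mmse(g|G,U)\label{c2}\\
e_1+e_2+\xi(G)&\ge2H(U,V|G)+\mmse(g|G)\label{c3}
\end{align}
\end{enumerate}
These constraints are linear in $(K_d,e_j)$, and their coefficients are computed from one source letter. The parameters are bounded when $\mathbf E$ is bounded, so $\mathcal E_D$ is closed and convex. We can now state the main result.

\begin{Theo}\label{main}
For every finite-alphabet source pair, $\mathcal E$ is the closure of $\bigcup_{D\ge0}\mathcal E_D$. Moreover, for every $D\ge0$,
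\begin{equation}
\mathcal E_D\ \subseteq\ \mathcal E\ \subseteq\ \frac1{1+\lambda^{D+1}}\,\mathcal E_D
\end{equation}
\end{Theo}
\begin{proof}
\emph{Outer bound.} Let $\mathbf E\in\mathcal E$ and $\gamma>0$. By Theorem \ref{outer}, some pair in $\mathcal P(\mathbf E)$ has $2\Delta(X_1,X_2)\le\gamma$. Keep its matrices $K_1,\dots,K_D$. Let $X_j'$ be the part of $X_j$ of degree above $D$, and let $r_j=\E\|X_j'\|^2$. By Lemma \ref{spec},
\begin{equation}
\mmse(X_1+X_2|W^n)=\xi(W)+\mmse(X_1'+X_2'|W^n)
\end{equation}
The last term is at most $r_1$ when $W=(G,V)$, and at most $r_2$ when $W=(G,U)$. Since $\Lambda^{\otimes d}$ has operator norm $\lambda^d$, this term is always at most
\begin{equation}
\E\|X_1'+X_2'\|^2\le r_1+r_2+2\lambda^{D+1}\sqrt{r_1r_2}\le(1+\lambda^{D+1})(r_1+r_2)
\end{equation}
By (\ref{defD}) and (\ref{cond}), conditions (\ref{c1})--(\ref{c3}) hold with $e_j=(1+\lambda^{D+1})r_j+\gamma$. Thus $(1+\lambda^{D+1})\mathbf E+(\gamma,\gamma)\in\mathcal E_D$, and we let $\gamma\to0$. If instead we take $D\ge n$, then $r_1=r_2=0$ and $\mathbf E+(\gamma,\gamma)\in\mathcal E_D$. So $\mathbf E$ lies in the closure of the union, even when $\lambda=1$.

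\emph{Inner bound.} Let $\mathbf E\in\mathcal E_D$, and let $k\ge D$. Realize $K_1,\dots,K_D$ as in Lemma \ref{spec}. On separate coordinates, append $\sqrt{e_1}\,\mathbf 1_{U^k}$ to $X_1$ and $\sqrt{e_2}\,\mathbf 1_{V^k}$ to $X_2$. The resulting pair is in $\mathcal P(\mathbf E)$.

For a test channel, let $S'=(U',V')$ be a conditionally independent copy of $S$ given $G$. Put $\zeta_1=\Pr(U\ne U')$ and $\zeta_2=\Pr(V\ne V')$. Then
\begin{equation}
\mmse(X_1+X_2|G^k)=\xi(G)+e_1\big(1-(1-\zeta_1)^k\big)+e_2\big(1-(1-\zeta_2)^k\big) \label{hash}
\end{equation}

We claim that, uniformly in $g$,
\begin{equation}
\Phi(g)\le\Phi(g|U)+o(1)\ \text{ as }\zeta_1\to0,\qquad \Phi(g)=o(1)\ \text{ as }\zeta_1+\zeta_2\to0 \label{unif}
\end{equation}
Fano's inequality handles the entropy terms. For the other terms, write $\mmse(g|G)=\frac12\E\|g(S)-g(S')\|^2$. We have
\begin{equation}
\Pr(S=s,S'=s')\le\E\sqrt{p(s|G)p(s'|G)}\le e^{-\|g(s)-g(s')\|^2/8}
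\end{equation}
so $\E\|g(S)-g(S')\|^4$ is bounded uniformly in $g$. By the Cauchy--Schwarz inequality, the events $U\ne U'$ and $V\ne V'$ contribute $O(\sqrt{\zeta_1})$ and $O(\sqrt{\zeta_2})$ to $\mmse(g|G)$. The event $U=U'$ contributes $\E\sum_up(u|G)^2\tr\operatorname{Cov}(g|G,U=u)$, which is at most $\mmse(g|G,U)$. The event $S=S'$ contributes nothing. This proves (\ref{unif}).

Now take any test channels $g^{(k)}$ with $k\to\infty$, and pass to a subsequence on which $\zeta_1$ and $\zeta_2$ converge. In each of the following cases, (\ref{hash}) is at least $\Phi(g^{(k)})-o(1)$.
\begin{enumerate}
\item If both limits are positive, use (\ref{c3}).
\item If only $\zeta_1$ tends to zero, use (\ref{c2}), (\ref{unif}) and $\xi(G)\ge\xi(G,U)$. The case of $\zeta_2$ is symmetric.
\item If both tend to zero, use (\ref{unif}).
\end{enumerate}
Hence $\limsup_k\Delta(X_1,X_2)\le0$. Theorem \ref{exact} and Lemma \ref{oper} give $\mathbf E\in\mathcal E$.
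\end{proof}

The first two levels are related to known schemes. By Lemma \ref{tangent} with $x=0$, the right sides of (\ref{c1})--(\ref{c3}) are largest at $g=0$. So $\mathcal E_0$ is the separation region of Theorem \ref{sep}.

For sources without a common part, the scheme of \cite{CES} uses inputs with law $p(x_1|u)p(x_2|v)$, which we take to be vector-valued and finitely supported. It requires
\begin{equation}
H(U|V)<I(X_1;Y|X_2,V),\qquad H(V|U)<I(X_2;Y|X_1,U),\qquad H(S)<I(X_1,X_2;Y)
\end{equation}
Apply Lemma \ref{tangent} to $A=(S,X_1,X_2)$ with $x'=g$, given $V$, given $U$, and unconditionally. This yields (\ref{c1})--(\ref{c3}) with $e_1=\mmse(X_1|U)$, $e_2=\mmse(X_2|V)$, and $K_1$ taken from $\E[X_1|U]$ and $\E[X_2|V]$. So this scheme stays inside $\mathcal E_1$.

For binary sources, $\Lambda$ and the $Q_{ij}$ are scalars $\lambda$ and $q_{ij}$. Then
\begin{equation}
\xi(W)=\sum_{d=1}^D\Big[a_d(1-q_{11}^d)+b_d(1-q_{22}^d)+2c_d(\lambda^d-q_{12}^d)\Big],\qquad a_d,b_d\ge0,\quad c_d^2\le a_db_d \label{binary}
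\end{equation}
and the energies are $e_1+\sum_da_d$ and $e_2+\sum_db_d$. So each degree adds three parameters. For larger alphabets, the size of $K_d$ grows exponentially with $d$.

\section{Doubly Symmetric Binary Sources}\label{sec:ex}
Let $U$ and $V$ be uniform on $\{-1,1\}$ with $\Pr(U\ne V)=\epsilon\in(0,\frac12)$, so that $\lambda=1-2\epsilon$. Let $E^*$ be the minimum of $E_1+E_2$ over $\mathcal E$. Separation needs total energy $2H(S)$. We will bound $\Phi$ through the following case of Lemma \ref{tangent}, which holds for any two test channels:
\begin{equation}
\Phi(g)\le2H(S|G')+\mmse(g'|G) \label{var}
\end{equation}

\begin{Theo}\label{weak}
For all sufficiently small $\lambda>0$,
\begin{equation}
0.24\,\lambda^3\le E^*-\big(2H(S)-\lambda^2\big)\le3\lambda^3
\end{equation}
In comparison, as $\lambda\to0$, every point of $\mathcal E_1$ has total energy at least $2H(S)-\frac12\lambda^2-O(\lambda^3)$, while Theorem \ref{old} permits total energy $2H(S)-\lambda^2+O(\lambda^4)$.
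\end{Theo}
\begin{proof}
\emph{Lower bounds.} Take $g=\sqrt t\,(U+V)/\sqrt{2+2\lambda}$. For a bounded symmetric input of unit variance, the minimum mean-square error at signal-to-noise ratio $t$ is $1-r$ with $r=t-t^2+O(t^3)$ \cite{GWSV}. Here the error term is uniform in $\lambda$. Integrating (\ref{immse}) gives
\begin{equation}
\Phi(g)=2H(S)-\tfrac12r^2-\tfrac13r^3+O(r^4)
\end{equation}
All three $q_{ij}$ equal $q=(1+\lambda)r/2$. If $q\le\lambda$, the largest eigenvalue of $\Gamma_d(G)$ is $1+\lambda^d-2q^d$.

Choose $t$ so that $q=\lambda/\sqrt2$. For small $\lambda$, this eigenvalue is at most $1+(1-2^{-1/2})\lambda^3$ for every $d$. By Theorem \ref{outer} and Lemma \ref{spec},
\begin{equation}
E^*\ge\frac{\Phi(g)}{1+(1-2^{-1/2})\lambda^3}
=2H(S)-\lambda^2+\Big(2-\tfrac{2\sqrt2}3-(4-2\sqrt2)\log2\Big)\lambda^3+O(\lambda^4)
\end{equation}
The coefficient of $\lambda^3$ exceeds $0.245$. For $\mathcal E_1$, choose $q=\lambda/2$ instead. Then $\Gamma_1(G)\preceq I$, and (\ref{c3}) gives $E_1+E_2\ge\Phi(g)=2H(S)-\frac12\lambda^2+O(\lambda^3)$.

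The conditions of Theorem \ref{old} hold with $\rho=I(U;V)/H(S)$ and $E_1=E_2=H(S)/(1+\rho)$. Since $2I(U;V)=\lambda^2+O(\lambda^4)$, their sum is as stated.

\emph{Upper bound.} Let $\kappa=(1+\lambda)^2/(1-\lambda)$. We use degree two only, with
\begin{equation}
a_2=b_2=c_2=a=\frac1{2\kappa},\qquad e_1=e_2=H(S)-a(1+\lambda^2)\ge0
\end{equation}
The total energy is $2H(S)-\lambda^2/\kappa\le2H(S)-\lambda^2+3\lambda^3$. It remains to check (\ref{c1})--(\ref{c3}).

Regard $S$ as a column vector with covariance $\Sigma$. For a $2\times2$ matrix $h\succeq0$, let $G_h=h^{1/2}S+Z$, and let $Q(h)=(q_{ij})$ be the corresponding matrix. We need two estimates.
\begin{enumerate}
\item We have $\E e^{z^TS}=\cosh z_1\cosh z_2\,(1+\lambda\tanh z_1\tanh z_2)\le e^{(1+\lambda)\|z\|^2/2}$. By the variational formula for divergence, $\tr Q(h)\le2(1+\lambda)I(S;G_h)$. Since $2I(S;G_h)\le\tr h\Sigma$, we get $\tr Q(h)\le\kappa\tr h$.
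\item For $h=tI$, let $\omega_j$ be the hyperbolic tangent of $\sqrt t$ times the $j$-th output. The outputs have density $1+\lambda\omega_1\omega_2$ relative to the product of their marginals, and $\E[S|G_h]=\Sigma\omega/(1+\lambda\omega_1\omega_2)$. Under the product law, the $\omega_j$ are independent and centered, and $\E\omega_j^2\le t$ by (\ref{immse}). Hence $Q(tI)\preceq t\Sigma^2/(1-\lambda)\preceq\kappa tI$.
\end{enumerate}
Let $h$ have eigenvalues $h_1\ge h_2$. Then $Q(h)\preceq Q(h_1I)\preceq\kappa h_1I$, and so
\begin{equation}
\tr hQ(h)\le(h_1-h_2)\kappa h_1+h_2\kappa(h_1+h_2)=\kappa\tr h^2
\end{equation}
Integrating (\ref{immse}) along $th$ gives $2I(S;G_h)\ge\tr h\Sigma-\frac\kappa2\tr h^2$. Now let $g$ be any test channel, with matrix $Q=(q_{ij})$, and use (\ref{var}) with $G'=G_{Q/\kappa}$. We obtain
\begin{equation}
\Phi(g)\le2H(S)-a\tr Q^2=e_1+e_2+\xi(G)
\end{equation}
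which is (\ref{c3}).

For (\ref{c1}), let $q=1-\mmse(U|G,V)$ and $t=q-\lambda^2\ge0$. The left side of (\ref{c1}) is $H(S)-a(\lambda^2+q^2)$. Use (\ref{var}) and (\ref{taylor}) given $V$, with $g'=\sqrt t\,U$. They give
\begin{equation}
\Phi(g|V)\le2H(U|V)-\tfrac12t^2=H(S)-I(U;V)-\tfrac12t^2\le H(S)-\tfrac12(\lambda^2+t^2)
\end{equation}
By the triangle inequality, $\sqrt{\lambda^2+q^2}\le\sqrt{\lambda^2+t^2}+\lambda^2\le(1+\lambda)\sqrt{\lambda^2+t^2}$. Since $\kappa\ge(1+\lambda)^2$, (\ref{c1}) follows. Condition (\ref{c2}) is symmetric.
\end{proof}

Thus, at weak correlation, the single-letter scheme obtains asymptotically at most half of the possible saving over separation, while products of two source letters obtain all of it.

At the other extreme, identical sources need total energy $\log2$, half of what separation needs. The next theorem gives the price of losing the common part.

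\begin{Theo}\label{strong}
As $\epsilon\to0$,
\begin{equation}
E^*=\log2+(2+o(1))\,\epsilon\log(1/\epsilon)
\end{equation}
\end{Theo}
\begin{proof}
Let $L=\log(1/\epsilon)$, so that $H(U|V)=(1+o(1))\epsilon L$.

\emph{Lower bound.} Every pair in $\mathcal P(\mathbf E)$ satisfies
\begin{equation}
2(E_1+E_2)\ge\E\|X_1+X_2\|^2+\E\|X_1-X_2\|^2\ge\E\|X_1+X_2\|^2+\mmse(X_1+X_2|V^n)
\end{equation}
By Theorem \ref{outer} and (\ref{cond}) with $g=0$, we get $E^*\ge H(S)+H(U|V)=\log2+2H(U|V)$.

\emph{Upper bound.} Fix $\gamma>0$, and take the single degree $d=\lceil(1+\gamma)L/\log2\rceil$. Let
\begin{equation}
X_1=\sqrt a\,U_1\cdots U_d,\qquad X_2=\sqrt a\,V_1\cdots V_d,\qquad a=\frac{H(S)}{1+\lambda^d}
\end{equation}
Then $2a=\log2+(2+\gamma+o(1))\epsilon L$. By (\ref{binary}),
\begin{equation}
\xi(G)=2H(S)-a\big(q_{11}^d+q_{22}^d+2q_{12}^d\big)
\end{equation}
We will show that $\xi(G)\ge\Phi(g)-o(\epsilon L)$ uniformly in $g$. Theorem \ref{exact} and Lemma \ref{oper} then give $E^*\le2a+o(\epsilon L)$, and the theorem follows because $\gamma$ is arbitrary. By symmetry, assume that $q=q_{11}\ge q_{22}$. Then $|q_{12}|\le q$.

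Suppose first that $q\le1-2/d$. Using (\ref{var}) and (\ref{taylor}) with $g'=\sqrt q\,U$, we get $\Phi(g)\le2H(S)-q^2/2$. For small $\epsilon$ we have $a\le\frac12$ and $q^{d-2}\le\frac14$. So $\xi(G)\ge2H(S)-4aq^d\ge\Phi(g)$.

Suppose now that $q>1-2/d$, and put $w=\mmse(U+V|G)$. Since $\E(U-V)^2=4\epsilon$, we have $\sqrt w\le2\sqrt{1-q}+2\sqrt\epsilon$. So $w\le9/d$ for small $\epsilon$. Also,
\begin{equation}
\tfrac14(q_{11}+q_{22}+2q_{12})=1-\epsilon-\tfrac w4,\qquad |q_{11}-q_{22}|\le2\sqrt{\epsilon w},\qquad 0\le q_{11}+q_{22}-2q_{12}\le4\epsilon
\end{equation}
where the middle bound is the Cauchy--Schwarz inequality for the estimation errors of $U+V$ and $U-V$. So each $q_{ij}$ is within $\sqrt{\epsilon w}+\epsilon$ of $1-\epsilon-w/4$. Expand the $d$-th powers to second order about this point, and use $1+\lambda^d\ge2(1-\epsilon)^d$. Since $d^2\epsilon\to0$,
\begin{align}
\xi(G)&\ge4a\big[(1-\epsilon)^d-(1-\epsilon-w/4)^d-d^2\epsilon(w+\epsilon)\big]\nonumber\\
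&\ge(4a-o(1))\big(1-e^{-dw/4}\big)-o(\epsilon) \label{xilow}
\end{align}
We apply (\ref{var}) with $g'=\sqrt t\,(U+V)$, which gives $\Phi(g)\le2H(S|G')+tw$. There are two cases.
\begin{enumerate}
\item If $w>L^{-2}$, take $t=2\log L$. The sign of $G'$ identifies $S$ with error probability at most $\epsilon+L^{-4}$. By Fano's inequality, $H(S|G')=o(w)$, and so $\Phi(g)=O(w\log L)$. Since $dw\le9$, (\ref{xilow}) is at least a constant multiple of $Lw$, which is larger.
\item If $w\le L^{-2}$, take $t=(1+\gamma/2)L/2$. Since $dw\to0$ and $ad\ge(1+\gamma)L/2$, (\ref{xilow}) is at least $tw-o(\epsilon)$. Estimate $U+V$ by $0$ when $|G'|\le t^{1/4}$, and by twice the sign of $G'$ otherwise. The error probability is $o(1)$ given $U\ne V$, and at most $e^{-(2-o(1))t}=o(\epsilon)$ given $U=V$. So it is $o(\epsilon)$ overall. By Fano's inequality, $H(S|G')\le H(U+V|G')+\epsilon\log2=o(\epsilon L)$.
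\end{enumerate}
In both cases $\xi(G)\ge\Phi(g)-o(\epsilon L)$, as required.
\end{proof}

\section{Conclusion}
We determined the energies needed to send two finite-alphabet memoryless sources losslessly over the Gaussian multiple access channel when bandwidth is unlimited. The $n$-letter Markov chain affects the answer only through the way the signal energy is spread over the singular functions of $\tilde P_{UV}^{\otimes n}$. The second singular value, on which the bounds of \cite{KU06,KU11} rest, controls the error made by stopping at a finite degree. The outer bound holds at every bandwidth, but our achievability proof does not apply when bandwidth is limited. The method also depends on Gaussian noise. It does not settle the multi-terminal rate-distortion problem, where a gap remains even for doubly symmetric binary sources \cite{CSX}.

\end{document}
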